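\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newcommand{\PSPACE}{\textsf{PSPACE}}

\begin{document}
\title{One Contract Suffices: Absolute Commitments and Optimal MEV in Games of\\ Perfect Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Contract Suffices}
\institute{}
\maketitle

\begin{abstract}
An absolute commitment is a smart contract whose behavior may depend on the contracts deployed after it. Landis and Schwartzbach used such contracts to charge monopoly prices on a decentralized exchange, but judged the attack to be beyond present blockchains. We show that in finite games of perfect information without chance moves, contracts do not need to read each other. Absolute commitments have the same pure subgame perfect outcomes as every contract language that allows opt-in delegation. Given large enough deposits, they also have the same outcomes as a single escrow contract that checks announced promises against the final outcome. Simultaneous moves or one coin flip can break the first equivalence.

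We then determine the value extracted from a buyer on any exchange of this kind that has side payments and meets a regularity condition. Under fixed tie-breaking and up to rounding, it is given by a two-player bidding game. If the vendors can jointly block a trade of value $v$, those who commit before the buyer hold capital $B$, and $m\geq1$ vendors commit after the buyer, then the least extraction that such an exchange can achieve is $\min\{v,B/m\}$.
\end{abstract}

\section{Introduction}
The users of a decentralized exchange depend on block producers to execute their trades, and producers turn this position into a profit known as miner extractable value (MEV) \cite{flash}. Competition between producers ought to keep this profit small. Landis and Schwartzbach \cite{mev} observed that smart contracts can remove the competition. In their \emph{popsicle game}, the producers are vendors who sell to a single buyer. The first vendor threatens to undercut any rival who does not commit to a prohibitive price, and then collects the buyer's whole surplus as a side payment.

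The attack is formulated with \emph{absolute commitments} \cite{has,aamas}. The last contract restricts its owner's moves, the one before it is an arbitrary function of the last, and so on, so that the description length can grow exponentially with each contract. Nothing of this sort runs on a blockchain. Accordingly, the authors of \cite{mev} regard their attack as infeasible for now, in part because virtual machines have limited instruction sets, and they hope that a mitigation is found before this changes. This leads to the following question.

\begin{quote}
\em What must a blockchain offer for attacks by absolute commitments to work, and how far can the design of an exchange limit the damage?
\end{quote}

We answer the first part for all finite games of perfect information without chance moves, in pure strategies (\cref{thm:main}). Any number of players may commit, each at most once and at any point in the game. It is enough that players can found and join \emph{pools}, which are contracts that move on behalf of their members and see only the moves played and the list of members. Every contract language that supports pools has exactly the equilibrium outcomes of absolute commitments, whatever else it allows or forbids. A pool can still be an exponentially large table, so we also give one small escrow contract that produces the same outcomes in every such game. Its operator does the strategic reasoning off chain, and is held to the result by a deposit that is never lost in equilibrium. The contract must be able to evaluate the players' final utilities, but its work is linear in the depth of the game.

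We answer the second part for \emph{regular} exchanges with one buyer and side payments (\cref{thm:mev}). Regularity says that each set $Q$ of vendors can deliver some value $v(Q)$ to the buyer, and that the remaining vendors can, at no loss, prevent them from delivering more. Under any fixed tie-breaking rule, the buyer's equilibrium utility is the value of an explicit bidding game, up to $2n$ smallest units of currency for $n$ vendors. In that game the buyer bids for the vendors who have yet to commit, against the combined capital of those who already have. The exchange matters only through the function $v$. Fees, conditional tips and rewards paid from slashed stake therefore give no protection if they leave $v$ unchanged. Monopoly pricing as in \cite{mev} is the case where the buyer commits last, and in our sequential model it occurs on every regular exchange that the vendors can jointly block.

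As in \cite{mev}, utilities are common knowledge, and contracts are free to use and cannot be censored. The restriction to public, deterministic moves cannot be dropped from \cref{thm:main} (\cref{prop:sharp}). Since the original popsicle game has simultaneous, real-valued prices, our results apply to a sequential and discrete variant of it.

\subsection{Related Work}
The model of absolute commitments is due to Hall-Andersen and Schwartzbach \cite{has}. They solve games of perfect information with two contracts and show \PSPACE-hardness for an unbounded number. They give no matching upper bound, and ask whether contracts have short equivalents. Landis and Schwartzbach define Stackelberg resilience \cite{aamas} and attack transaction fee mechanisms \cite{ecai}. They remark in \cite{aamas} that a threat can test whether a victim deployed one exact contract, without deciding its semantics. This explains how to recognize compliance. Our difficulty is how to punish a player who deploys a hostile contract without knowing what it does.

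Nested reaction functions go back to Howard's metagames \cite{howard}. Folk theorems for simultaneously chosen programs or contracts appear in \cite{tennenholtz,kalai,peters}. A pool is a mediator in the sense of Monderer and Tennenholtz \cite{mediated}, except that the players supply the mediators and compete for members. Making a promise credible by a self-imposed penalty is an idea of Schelling \cite{schelling}, and extortion by binding offers is studied in \cite{manipulators}. Our proof derives equilibria from the determinacy of win-or-lose games, an approach that Gurvich \cite{gurvich} used for two-player game forms.

Fox, Pai and Resnick \cite{fox} show that censoring a transaction across several proposers costs a multiple of its tip, and propose conditional tips to raise this cost cheaply. Mouallem et al.\ \cite{alerting} obtain a quadratic bribery cost by paying the first node to speak from the stakes of silent nodes. In both works a briber faces producers who act separately, whereas our producers can bind themselves to a joint response. The game in \cref{sec:mev} is a relative of poorman bidding games \cite{lazarus} and of competitive vote buying \cite{groseclose,dekel}. There the bidding is assumed, while here it is derived from the commitment game.

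\section{Our Scenario: Pools, Promises and Popsicles}
Consider the first vendor on the popsicle boardwalk. The contract in \cite{mev} has to work out which price each rival's contract commits them to. The vendor could instead issue an invitation: let my contract move for you. If all vendors and the buyer join, the buyer is served at the monopoly price. If only the buyer stays out, all prices are prohibitive. If a vendor stays out, the first vendor gives popsicles away. This contract learns one bit about each player.

There is reason to doubt that one bit is enough in general. A vendor who stays out can deploy a rival contract and use it to bribe or threaten the players who come later. An absolute commitment can read that contract and choose a reply tailored to it. A pool must use the same reply against all of them.

The way around this is to approach each later player with a threshold $t$ and a two-part promise: \emph{if you join, I reach my goal and you receive at least $t$; if you do not, then either I reach my goal or you receive less than $t$}. If the promise is kept, the goal is reached, whatever the rival has offered. Keeping the promise is a new goal, which is passed on to the next player in the same way. We will show that when one side has no chain of promises of this kind, the other side has one.

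\subsection{Formal Model}
A \emph{game} $G$ is a finite tree with root $r$ and leaf set $Z$, with perfect information and no chance moves. Every inner node has an owner, and player $i$ has a utility function $u_i:Z\to\mathbb{R}$. We write $[u_i\geq t]$ for $\{z\in Z:u_i(z)\geq t\}$, and likewise for other comparisons. An inner node is either \emph{ordinary} or a \emph{commitment node}, which has a single child. Commitment nodes may occur anywhere, provided no player owns two on the same path. Let $K(x)$ be the set of players who own a commitment node strictly above $x$. An inner node $x$ is \emph{bound} if its owner is in $K(x)$, and \emph{free} otherwise. In particular, commitment nodes are free. Let $D$ be the largest number of free nodes on a path.

An \emph{equilibrium} is a pure subgame perfect equilibrium. All games below have bounded depth and finitely many payoff vectors. Equilibria therefore exist, and the equilibria at a node are obtained by choosing an equilibrium at each child, together with a child that is best for the mover.

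\paragraph{Absolute commitments.}
A \emph{cut} for player $i$ in a tree deletes a set of moves of $i$, leaving at least one at each node. Following \cite{has}, the expansion $\widehat G_x$ of the subtree at $x$ is defined from the leaves up. At an ordinary node we expand each child. At a commitment node of $i$ with child $y$, player $i$ has one move for each of their cuts of $\widehat G_y$, leading to a copy of $\widehat G_y$ with that cut applied. The game with absolute commitments is $\widehat G=\widehat G_r$. The games $C^1(C^2(\cdots))$ of \cite{mev} are those in which the commitment nodes form a chain at the top.

\paragraph{Other contract languages.}
A \emph{realization} of $G$ is a game $H$ of perfect information, possibly infinitely branching, each of whose nodes \emph{lies over} a node of $G$. The root lies over $r$, the children of a node over $x$ lie over children of $x$, and the leaves are exactly the nodes over $Z$. Owners and utilities are inherited from $G$. At a node over a free ordinary node $x$, every move of $x$ must be available. The \emph{outcome} of a play is the leaf of $G$ over which it ends. Thus a realization may offer any set of contracts, and they may restrict their owners in any way that depends on the history. The game $\widehat G$ is one example.

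A \emph{state} is a pair $s=(x,E)$ with $E\subseteq K(x)$, where $E$ is thought of as the current membership of a pool. If $x$ is ordinary, the \emph{successors} of $s$ are the states $(y,E)$ for the children $y$ of $x$. If $x$ is a commitment node of $i$ with child $y$, they are $(y,E)$ and the \emph{joining successor} $(y,E\cup\{i\})$. A \emph{pool} is a table $\sigma$ that assigns a child of $x$ to every state $(x,E)$ in which the owner of $x$ belongs to $E$.

\begin{definition}[Supporting Pools]\label{def:pools}
Let $h$ be a node of $H$ over $x$, and let $s=(x,E)$. We say that $h$ \emph{runs $\sigma$ in state $s$} if $h$ is a leaf or, recursively, the following hold.
\begin{enumerate}
\item[(P1)] Every child of $h$ runs $\sigma$ in some successor of $s$.
\item[(P2)] If the owner of $x$ is in $E$, every child of $h$ lies over $\sigma(s)$.
\item[(P3)] If $x$ is a commitment node, some child of $h$ runs $\sigma$ in the joining successor.
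\end{enumerate}
$H$ \emph{supports pools} if, for every $x$, every node over $x$ runs every pool in state $(x,\emptyset)$.
\end{definition}

Joining an empty pool means founding it. The definition thus asks that a player at a commitment node can found any pool or join an existing one, and that pools work as written. The simplest example is the \emph{pool game}, in which the only options at a commitment node are to pass, to found a pool, or to join one.

\paragraph{The escrow.}
Fix a number $\Delta$ larger than $\max u_i-\min u_i$ for every $i$. A \emph{claim of length $k$} is a set of leaves described by starting from $Z$ or from a single leaf, and applying $k$ operations of the form $S\mapsto S\cap[u_i\geq t]$ or $S\mapsto S\cup[u_i<t]$. The \emph{escrow game} is $G$ played with the following contract and no other.
\begin{quote}
\textbf{Open or join.} At their commitment node, a player passes, joins an open escrow, or opens a new one. A player who opens an escrow becomes its \emph{operator} and first member, deposits $D\Delta$, and states a promise $S_1$, which is a claim of length at most $D+1$.

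\textbf{Move.} The operator makes all later moves of the members in $G$.

\textbf{Promise.} Before a player $i$ acts at a free node, each operator in turn announces two numbers $t,t'$ and a recommendation. This is a move if the node is ordinary, and is to join the operator's escrow otherwise. If the latest promise is $S_\ell$, the contract records $S_{\ell+1}=S_\ell\cap[u_i\geq t]$ if $i$ follows the recommendation, and $S_{\ell+1}=S_\ell\cup[u_i<t']$ if not.

\textbf{Settle.} At the leaf $z$, let $\lambda$ be the largest index with $z\notin S_\lambda$, or $0$ if there is none. The contract burns $\lambda\Delta$ and returns the rest of the deposit.
\end{quote}
Player $i$'s payoff is $u_i(z)$ minus the amount burned from their deposit. Deposits are separate from any funds used within $G$. An escrow records at most $D$ promises, and settles them with one equality test and $O(D)$ comparisons. It never refers to another contract.

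We first check that absolute commitments fall under \cref{def:pools}.

\begin{lemma}\label{lem:absolute}
The game $\widehat G$ supports pools.
\end{lemma}
\begin{proof}
If a node over $x$ runs $\sigma$ in some state, it still does so after cuts by players in $K(x)$. Indeed, (P1) and (P2) survive the deletion of children, and the commitment nodes at or below $x$ belong to players outside $K(x)$.

We show by induction that for each state $(x,E)$, the players in $E$ can cut $\widehat G_x$ so that its root runs $\sigma$ in $(x,E)$. This is trivial at leaves. At an ordinary node, use the cuts for the successors, and keep only the move $\sigma(x,E)$ if the owner is in $E$. At a commitment node of $i$ with child $y$, the hypothesis for $(y,E\cup\{i\})$ gives a cut $c$ for $i$ and cuts for $E$. Apply the latter in the copy of $\widehat G_y$ indexed by $c$, which gives (P3). In all other copies apply the cuts for $(y,E)$. By the first paragraph these copies run $\sigma$ in $(y,E)$, whichever cut $i$ has made. This gives (P1).

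Taking $E=\emptyset$, the root of $\widehat G_x$ runs $\sigma$ in $(x,\emptyset)$. Every subgame of $\widehat G$ over $x$ is obtained from $\widehat G_x$ by cuts of players in $K(x)$, so the lemma follows. \qed
\end{proof}

\section{Stackelberg Attacks Without Code Inspection}
In this section we show that all of these games have the same equilibrium outcomes. We start by formalizing a chain of promises. Because players may be indifferent, there are two versions: one will control all equilibria, and the other some equilibrium.

\begin{definition}[Forcing and Permitting]\label{def:force}
A state $s=(x,E)$ \emph{forces} a set $S\subseteq Z$ in the following cases.
\begin{enumerate}
\item The node $x$ is a leaf, and $x\in S$.
\item The node $x$ is bound, its owner is in $E$, and some successor forces $S$.
\item The node $x$ is bound, its owner is not in $E$, and every successor forces $S$.
\item The node $x$ is free with owner $i$, and there are a threshold $t\in u_i(Z)$ and a \emph{recommended} successor that forces $S\cap[u_i\geq t]$, while every other successor forces $S\cup[u_i<t]$.
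\end{enumerate}
The relation `$s$ \emph{permits} $S$' is defined by the same recursion, with $[u_i\leq t]$ in place of $[u_i<t]$.
\end{definition}

The following facts are immediate by induction. Both relations are preserved when $S$ is enlarged, and when $E$ is enlarged within $K(x)$. Every state forces $Z$, using the threshold $\min u_i$. No state forces $\emptyset$.

At a commitment node, \emph{we may always recommend the joining successor}. Indeed, if $(y,E)$ forces $S\cap[u_i\geq t]$, then so does $(y,E\cup\{i\})$, and $(y,E)$ also forces the larger set $S\cup[u_i<t]$. The same applies to permitting.

The \emph{opponent} of the state $s=(x,E)$ is $\bar s=(x,K(x)\setminus E)$. Taking opponents is a bijection between the successors of $s$ and those of $\bar s$.

\begin{lemma}[Determinacy]\label{lem:det}
If $s$ does not force $S$, then $\bar s$ permits $Z\setminus S$.
\end{lemma}
\begin{proof}
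We use induction from the leaves, where the statement is clear. Write $T=Z\setminus S$. At a bound node, the owner is a member in exactly one of $s$ and $\bar s$, so negation exchanges cases 2 and 3.

Let the node be free with owner $i$. If no successor of $s$ forces $S$, then every successor of $\bar s$ permits $T$, and $\bar s$ permits $T$ with threshold $\min u_i$. Otherwise, let $t\in u_i(Z)$ be largest such that some successor of $s$ forces $S\cap[u_i\geq t]$. As $s$ does not force $S$, some successor $p$ fails to force $S\cup[u_i<t]$. By induction,
\[
\bar p \text{ permits } T\cap[u_i\geq t].
\]
No successor $q$ of $s$ forces $S\cap[u_i>t]$, because $t$ is maximal and no state forces $\emptyset$. By induction,
\[
\bar q \text{ permits } T\cup[u_i\leq t]\quad\text{for every successor $q$ of $s$.}
\]
Hence $\bar s$ permits $T$, with threshold $t$ and recommended successor $\bar p$. \qed
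\end{proof}

The next observation links the recursion to incentives.

\begin{lemma}\label{lem:offer}
Consider a move of player $i$ in a realization or in the escrow game, and fix an equilibrium at each child. Suppose that one of these ends in $S$ and pays $i$ at least $t$. If all the others end in $S\cup[u_i<t]$, then every best move ends in $S$. If all the others end in $S\cup[u_i\leq t]$, then some best move ends in $S$.
\end{lemma}
\begin{proof}
The payoff of $i$ never exceeds $u_i$. A move that ends outside $S$ therefore pays less than $t$ in the first case, and at most $t$ in the second. \qed
\end{proof}

In the next two lemmas, the words in parentheses give a second statement, which is proved alongside the first.

\begin{lemma}\label{lem:pool}
If $s$ forces (permits) $S$, there is a pool $\sigma$ with the following property. In any realization, at any node $h$ that runs $\sigma$ in state $s$, every (some) equilibrium ends in $S$.
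\end{lemma}
\begin{proof}
We use induction, the case of a leaf being clear. \Cref{def:force} assigns a target set to one or all of the successors of $s=(x,E)$, and the hypothesis gives a pool for each. Whether a node runs a pool in a given state depends only on the entries at that state and its descendants. Distinct successors have no common descendant, so these pools combine into a single pool $\sigma$. In case 2, we let $\sigma(s)$ be the move to the chosen successor.

If $x$ is bound, then by (P1) and (P2) every (some) equilibrium at each child of $h$ ends in $S$. The same then holds at $h$.

If $x$ is free, some child of $h$ runs $\sigma$ in the recommended successor. This follows from (P3) at a commitment node, and from (P1) and the availability of all moves at an ordinary node. Every (some) equilibrium at this child ends in $S\cap[u_i\geq t]$. By (P1), at each other child every equilibrium ends in $S\cup[u_i<t]$ (some equilibrium ends in $S\cup[u_i\leq t]$). \Cref{lem:offer} completes the proof. \qed
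\end{proof}

An operator is not tied to a table, and might later prefer to abandon a threat. The escalating penalties rule this out, since a later promise always outweighs the earlier ones. We use one preliminary fact: \emph{a player who has not yet made their commitment move at the start of a subgame loses no deposit in any equilibrium of that subgame}. Passing would pay them at least $\min u_i$, which exceeds $\max u_i-\Delta$.

\begin{lemma}\label{lem:escrow}
Let $h$ be a node of the escrow game at which play has just reached $x$.
\begin{enumerate}
\item[(a)] Suppose an escrow has members $E$ and latest promise $S_\ell$ at $h$, and that $(x,E)$ forces (permits) $S_\ell$. Then every (some) equilibrium at $h$ is \emph{$\ell$-good}, meaning that its outcome lies in all promises $S_k$ of this escrow with $k\geq\ell$.
\item[(b)] Let $S$ be a claim whose length is at most one more than the number of free nodes strictly above $x$. If $(x,\emptyset)$ forces (permits) $S$, then every (some) equilibrium at $h$ ends in $S$.
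\end{enumerate}
\end{lemma}
\begin{proof}
Both parts use induction from the leaves, where they are clear.

(a) An $\ell$-good play costs the operator at most $(\ell-1)\Delta$, and any other play costs at least $\ell\Delta$. The operator thus strictly prefers every $\ell$-good play to every other. Call a node \emph{safe} if every (some) equilibrium at it is $\ell$-good. It follows that a node at which the operator acts is safe if one child is safe. Any node is safe if all its children are. Together with the induction hypothesis, these two rules settle the case in which $x$ is bound.

Let $x$ be free with owner $i$. Consider the announcement that consists of the recommendation and the threshold $t$ from \cref{def:force}, and of $t'=t$ (a number $t'$ with $[u_i<t']=[u_i\leq t]$). By the two rules, it suffices to show that $i$'s decision node is safe after this announcement, whatever the other operators announce. After each choice of $i$, the new state forces (permits) the new promise $S_{\ell+1}$. So every (some) equilibrium there is $(\ell+1)$-good. If $i$ follows the recommendation, such an equilibrium ends in $S_\ell\cap[u_i\geq t]$. It also burns nothing of $i$'s, because $i$ has either joined or is still uncommitted. If $i$ does not follow it, such an equilibrium ends in $S_\ell\cup[u_i<t']$. By \cref{lem:offer}, every (some) best move ends in $S_\ell$, and is hence $\ell$-good.

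(b) If $x$ is bound, the hypothesis applies to every child, whoever moves. Let $x$ be free with owner $i$ and threshold $t$, and fix any announcements. We exhibit a move after which every (some) equilibrium ends in $S\cap[u_i\geq t]$ and burns nothing of $i$'s. If $x$ is ordinary, take the recommended move and use the hypothesis. If $x$ is a commitment node, let $i$ open an escrow with promise $S\cap[u_i\geq t]$, which has length at most $D+1$, and use (a). After any other move, the hypothesis applies to $S\cup[u_i<t']$ with $t'$ as in (a). \Cref{lem:offer} gives the conclusion at $i$'s decision node. As the announcements were arbitrary, it holds at $h$. \qed
\end{proof}

For a free node $x$ with owner $i$, define the \emph{reserve utility}
\[
w(x)=\max\{t\in u_i(Z) : (x,\emptyset)\text{ forces }[u_i\geq t]\}.
\]
Let $Z^*$ be the set of leaves $z$ such that, for every free node $x$ on the path to $z$, the owner of $x$ has utility at least $w(x)$ at $z$. This set depends only on $G$.

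\begin{theorem}[Main Result]\label{thm:main}
Let $G$ be a finite game of perfect information without chance moves, in which each player has at most one commitment node on each path. Then $Z^*$ is the set of outcomes of pure subgame perfect equilibria in each of the following games:
\begin{enumerate}
\item the game $\widehat G$ with absolute commitments;
\item every realization of $G$ that supports pools;
\item the escrow game, where moreover nothing is burned in equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
By \cref{lem:absolute}, the first item is a special case of the second. We treat the other two together. That nothing is burned was noted above.

Let $z$ be an equilibrium outcome, and let $x$ be a free node of player $i$ on the path to $z$. When play reaches $x$, the equilibrium restricts to an equilibrium of that subgame with outcome $z$. Since $(x,\emptyset)$ forces $[u_i\geq w(x)]$, \cref{lem:pool} or \cref{lem:escrow}(b) gives $u_i(z)\geq w(x)$. Hence $z\in Z^*$.

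Conversely, let $z\in Z^*$. We show, going up the path to $z$, that $(x,K(x))$ permits $\{z\}$ for every $x$ on it. This is clear at $z$, and follows from case 2 at bound nodes. Let $x$ be free with owner $i$, and let $y$ be the next node on the path. Recommend $(y,K(y))$ with threshold $t=u_i(z)$. We need every other successor to permit $[u_i\leq t]$. If one does not, then by \cref{lem:det} its opponent $p$, which is a successor of $(x,\emptyset)$, forces $[u_i>t]$. This set is then nonempty, so it equals $[u_i\geq t']$ for some $t'\in u_i(Z)$ with $t'>t$. Now $(x,\emptyset)$ forces $[u_i\geq t']$: recommend $p$ with threshold $t'$, so that the other successors only have to force $Z$. Thus $w(x)\geq t'>u_i(z)$, contradicting $z\in Z^*$.

As $K(r)=\emptyset$, the state $(r,\emptyset)$ permits $\{z\}$. By \cref{lem:pool} or \cref{lem:escrow}(b), some equilibrium ends in $z$. \qed
\end{proof}

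The attack is especially simple if the root is a commitment node and no player is indifferent between two leaves. Backward induction then gives a unique outcome $z^*$. The state $(r,\emptyset)$ forces $\{z^*\}$, since otherwise \cref{lem:det,lem:pool} would yield a second outcome. Its joining successor therefore forces $\{z^*\}$ too. By \cref{lem:escrow}(a), the first player only has to open an escrow with the promise `the outcome will be $z^*$'.

The recursion in \cref{def:force} can be evaluated depth first, storing one state, one set of leaves and one threshold per level. For rational utilities, deciding whether a leaf is an equilibrium outcome of $\widehat G$ is therefore in \PSPACE, for any number of contracts. This complements the hardness result of \cite{has}. We close the section by showing that the assumptions on moves are needed.

\begin{proposition}\label{prop:sharp}
If $G$ may contain one pair of simultaneous moves, or one fair coin flip, then absolute commitments and the pool game can have disjoint sets of equilibrium payoffs.
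\end{proposition}
\begin{proof}
Players 1 and 2 commit in this order, and $u_1=-u_2$ throughout. Player 3, who cannot commit, then either leaves, giving $(u_2,u_3)=(4,0)$, or enters. After entry, players 1 and 2 simultaneously pick $a,b\in\{-1,1\}$ respectively, giving $u_2=2(a+b)$ and $u_3=u_2+1$. In the version with a coin, the coin selects one of them to pick a sign, and $u_2$ is four times that sign. The expected utilities are the same.

With absolute commitments, $b$ is determined by player 2's cut, since they choose $b=1$ whenever it is available. Player 1 can commit to $a=-b$, after which player 3 enters and $u_2=0$. So $u_2\leq0$ in every equilibrium. In the pool game, $a$ does not depend on which pool player 2 founds, so player 2 can found one that plays $b=a$. Player 3 enters if $a=1$ and leaves if $a=-1$. Hence $u_2=4$ in every equilibrium. \qed
\end{proof}

\section{Optimal MEV on Regular Exchanges}\label{sec:mev}
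We now ask what the design of the exchange can achieve. There is a buyer $0$ and a set $N=\{1,\ldots,n\}$ of vendors, with $n\geq1$. Money is measured in its smallest unit, and player $i$ has an integer \emph{capital} $B_i\geq0$, which includes any stake. An \emph{exchange} is a finite game of perfect information, without chance moves or commitment nodes, with integer payoffs $g_i\geq-B_i$.

\begin{definition}[Regular Exchange]
An exchange is \emph{regular} if there is a monotone function $v:2^N\to\mathbb{Z}_{\geq0}$ with $v(N)\leq B_0$ such that the following hold for every $Q\subseteq N$.
\begin{enumerate}
\item[(X1)] The buyer and $Q$ have a joint strategy that ensures $g_0\geq v(Q)$, $g_i\geq0$ for all $i\in Q$, and $\sum_{i\in N\setminus Q}g_i\leq0$.
\item[(X2)] The vendors in $N\setminus Q$ have a joint strategy that ensures $g_i\geq0$ for all $i\in N\setminus Q$, and $g_0+\sum_{i\in Q}g_i\leq v(Q)$.
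\end{enumerate}
\end{definition}

Taking $Q=N$ shows that the total payoff never exceeds $v(N)$, and that some leaf pays $v(N)$ to the buyer and zero to each vendor. Here are three examples, in each of which the buyer may also walk away and leave everyone with zero.

\emph{Popsicles.} Vendor $i$'s popsicle has discounted value $v_i$. The vendors post integer prices $p_i\in[0,v_i]$ in turn. Buying from $i$ pays $v_i-p_i$ to the buyer and $\lfloor(1-\alpha)p_i\rfloor$ to $i$, where $\alpha\in[0,1]$ is the inefficiency of sandwiching. Then $v(Q)=\max_{i\in Q}v_i$ and $v(\emptyset)=0$. For (X1), the buyer buys from the best vendor in $Q$ at price zero. For (X2), the other vendors post $p_i=v_i$.

\emph{Quorums.} The vendors vote in turn, and a trade worth $\bar v$ to the buyer executes for free if at least $a$ of them approve. Then $v(Q)=\bar v$ if $|Q|\geq a$, and $v(Q)=0$ otherwise.

\emph{Rewards for inclusion.} Take a quorum with $a=1$. Add conditional tips chosen by the buyer, as in \cite{fox}, or let the first vendor to approve collect penalties from those who refused earlier, as in the sequential protocol of \cite{alerting}. The function $v$ does not change. For $Q\neq\emptyset$, the coalitions in (X1) and (X2) simply approve, and in (X1) the buyer sets the tips to zero. For $Q=\emptyset$, the buyer walks away in (X1), and all vendors refuse in (X2).

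\medskip
Given a regular exchange, let $G$ be the following game. All $n+1$ players have commitment nodes, in some fixed order. The exchange is then played. Finally, vendors $1,\ldots,n$ and then the buyer make nonnegative integer \emph{side payments} to the other players. Each is limited by their current balance, which is $B_i+g_i$ plus the payments they have received. The utility $u_i$ is $g_i$ plus net payments received, so $u_i\geq-B_i$. The MEV is $\Pi=\sum_{i\in N}u_i$.

Let $K$ be the set of vendors who commit before the buyer, let $B=\sum_{i\in K}B_i$, and let $j_1,\ldots,j_m$ be the vendors who commit after the buyer, in order. In the \emph{bidding game}, the buyer faces a cartel with budget $B$. In round $\ell$ the buyer bids an integer $t\geq0$ for $j_\ell$. The cartel may match the bid by spending $t$ of its remaining budget. Otherwise the bid stands, and the buyer pays $t$ and acquires $j_\ell$. The buyer maximizes, and the cartel minimizes, the value $v(Q)$ of the acquired set minus the buyer's payments. The value of this game is $V=V_0(\emptyset,B)$, where $V_\ell(Q,b)=+\infty$ for $b<0$, and for $b\geq0$ we have $V_m(Q,b)=v(Q)$ and
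\begin{equation}\label{eq:bid}
V_{\ell-1}(Q,b)=\max_{t\in\mathbb{Z}_{\geq0}}\ \min\bigl\{V_\ell(Q\cup\{j_\ell\},b)-t,\ V_\ell(Q,b-t)\bigr\}.
\end{equation}
For $b\geq0$, induction shows that $V_\ell(Q,b)$ is monotone in $Q$ and at most $v(N)$. Taking $t=0$ then gives $V_{\ell-1}(Q,b)\geq V_\ell(Q,b)\geq0$.

A \emph{fixed tie-breaking rule} replaces each $u_i$ by an injective function $\tilde u_i$ on the leaves with $u_i\leq\tilde u_i<u_i+1$. The equilibrium outcome is then unique. Since the $u_i$ are integers, an equilibrium for $\tilde u$ is also an equilibrium for $u$.

\begin{theorem}[Optimal MEV]\label{thm:mev}
Consider a regular exchange with side payments and absolute commitments for all players, in any order. In every equilibrium, $u_0\geq V$ and $\Pi\leq v(N)-V$. Under every fixed tie-breaking rule, the equilibrium outcome also satisfies
\[
u_0\leq V+2n\qquad\text{and}\qquad\Pi\geq v(N)-V-2n.
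\]
The same holds in the other games of \cref{thm:main}.
\end{theorem}
\begin{proof}
By \cref{thm:main} it suffices to treat $\widehat G$. We construct two pools. Each makes an offer to every $j_\ell$, depending only on who has joined so far, and guarantees that vendor a utility of at least the offer if they join. By (P1), we can follow the state of the pool along any play. By (P3), joining is always possible. So on an equilibrium path, \emph{a vendor who declines an offer receives at least the amount offered}.

\smallskip\noindent
\emph{Step 1: the buyer's pool.} The pool tracks the set $Q$ of vendors who have joined and a counter $b$, initially $B$. It offers $j_\ell$ a maximizer $t$ of \eqref{eq:bid}, or zero if $b<0$. If the offer is declined, $b$ decreases by $t$. In the exchange, the members play the strategy of (X1) for $Q$. The buyer then pays the accepted offers, and the members pay nothing else.

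Let $P$ be the sum of the accepted offers. By \eqref{eq:bid}, as long as $b\geq0$ we have $V_\ell(Q,b)-P\geq V$ after round $\ell$. In particular $P\leq v(N)\leq B_0$ on every play, so the offers can be honored.

Consider an equilibrium after the buyer founds this pool. The vendors outside $Q$ have total utility at most zero, by (X1) and because the pool pays them nothing. Those in $K$ lose at most $B$ in total. The vendors who declined therefore receive at most $B$ in total, so the declined offers sum to at most $B$. Hence $b\geq0$ at the end, and $u_0\geq v(Q)-P\geq V$. The buyer can always deviate to this pool, so $u_0\geq V$ in every equilibrium. The bound on $\Pi$ follows from $u_0+\Pi\leq v(N)$.

\smallskip\noindent
\emph{Step 2: the cartel's pool.} We define a pool $\tau$ on the states in which all of $K$ has joined, and arbitrarily elsewhere. If the buyer joins, $\tau$ plays some fixed strategy for them and otherwise ignores this. It tracks the set $Q$ of vendors who have \emph{declined} and its remaining budget $b$, initially $B$. It offers $j_\ell$ the largest $t\in\{0,\ldots,b\}$ with
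\[
V_\ell(Q,b-t)\leq V_{\ell-1}(Q,b).
\]
The value $t=0$ qualifies. If the offer is accepted, $b$ decreases by $t$. In the exchange, the vendors in $N\setminus Q$ play the strategy of (X2). The vendors in $K$ then pay the accepted offers, which total at most $B$, and the vendors in $N\setminus Q$ pay nothing else.

By the choice of $t$, we have $V_\ell(Q,b-t-1)>V_{\ell-1}(Q,b)$. Considering the bid $t+1$ in \eqref{eq:bid} therefore gives
\[
V_\ell(Q\cup\{j_\ell\},b)-t\leq V_{\ell-1}(Q,b)+1.
\]
Let $R$ be the sum of the declined offers. The last two displays show that $V_\ell(Q,b)-R\leq V+\ell$ after round $\ell$, so $v(Q)-R\leq V+m$ at the end.

Let $x_0$ be the buyer's commitment node. By repeated use of (P3), some node $h$ over $x_0$ runs $\tau$ in state $(x_0,K)$. In any equilibrium at $h$, we have $u_0+\sum_{i\in Q}u_i\leq v(Q)$ by (X2), and $\sum_{i\in Q}u_i\geq R$. Hence $u_0\leq V+m$.

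\smallskip\noindent
\emph{Step 3: the rest is extracted.} Fix a tie-breaking rule, with reserve utilities $\tilde w$ and equilibrium outcome $z$. By \cref{lem:pool}, every equilibrium at $h$ has $\tilde u_0\geq\tilde w(x_0)$. Step 2 therefore gives $\tilde w(x_0)<V+m+1$.

Suppose that $\Pi(z)\leq v(N)-V-m-n-1$. We construct a leaf $z'$ with $u_i(z')=u_i(z)+1$ for every vendor $i$. Let the exchange pay $v(N)$ to the buyer and zero to the vendors. Vendors with a negative target pay the buyer accordingly, which they can afford as $u_i(z)\geq-B_i$. The buyer then pays the vendors with a positive target. This is affordable because it leaves
\[
u_0(z')=v(N)-\Pi(z)-n\geq V+m+1.
\]
Every vendor prefers $z'$ to $z$, and $\tilde u_0(z')>\tilde w(x_0)$. The only free nodes of $G$ are the commitment nodes, which lie above both leaves. By \cref{thm:main}, $z'$ is a second equilibrium outcome, a contradiction. So $\Pi(z)\geq v(N)-V-m-n$, and consequently $u_0(z)\leq V+m+n$. As $m\leq n$, the theorem follows. \qed
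\end{proof}

The bidding game can be solved in the cases of most interest. We write $y^+=\max\{y,0\}$.

\begin{corollary}\label{cor:values}
The value $V$ satisfies the following.
\begin{enumerate}
\item If the buyer commits last, then $V=v(\emptyset)$.
\item For popsicles, $V$ is the largest integer $y\geq0$ with $\sum_{\ell}(v_{j_\ell}-y)^+>B$, or $0$ if there is none.
\item For a quorum with $1\leq a\leq m$, let $W=\bigl(\bar v-\frac{aB}{m-a+1}\bigr)^+$. Then $W-a\leq V\leq W$.
\item If $m\geq1$, then on every regular exchange with $v(\emptyset)=0$, under every fixed tie-breaking rule,
\[
\Pi\geq\min\{v(N),B/m\}-2n.
\]
A quorum with $a=1$ has $\Pi\leq\min\{v(N),B/m\}+1$ in every equilibrium.
\end{enumerate}
\end{corollary}
\begin{proof}
The first item is the definition of $V$ for $m=0$.

For the second, suppose the sum exceeds $B$. The buyer bids $v_j-y$ for each vendor $j$ with $v_j>y$ until one such bid stands, and bids zero otherwise. The cartel cannot match them all, so $V\geq y$. If the sum is at most $B$ and $y\geq1$, the cartel can afford to match every bid $t\leq v_j-y$. Each acquired vendor $j$ then costs more than $v_j-y$, so $V<y$.

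For the third, let $c=m-a+1$. The buyer bids $\lfloor B/c\rfloor+1$ until $a$ bids stand, and zero afterwards. The cartel can match at most $c-1$ of these bids, so $V\geq\bar v-aB/c-a$. Also $V\geq0$. Conversely, let the cartel match every bid of at most $B/c$ until it has matched $c$ bids. If it does match $c$, the buyer acquires fewer than $a$ vendors. If not, at least $a$ bids stand and each exceeds $B/c$. So $V\leq W$.

For the last item, $V$ is monotone in the function $v$, which is bounded by that of the quorum with $a=1$ and $\bar v=v(N)$. Now combine the third item with \cref{thm:mev}. \qed
\end{proof}

The first item carries the conclusion of \cite{mev} over to all regular exchanges with side payments. If the vendors can jointly block the trade, and every equilibrium without commitments leaves the buyer more than $2n$ units, then commitments create a new equilibrium payoff, so the game is not Stackelberg resilient.

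The last item shows which defenses remain within this class. The best inclusion rule lets any single vendor execute the trade at full value. Beyond that, what protects the buyer is committing early, while little capital has been pooled against them and many vendors are still uncommitted. Adding vendors does not achieve this by itself. If each holds capital $\beta$ and a fraction $\theta<1$ of them commits before the buyer, then $B/m=\beta\theta/(1-\theta)$, however many vendors there are.

\end{document}
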